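\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Learning a Sequence of CountSketches:\\
Exact Least Squares on a Known Matrix in $\Theta(\lceil d/\sqrt m\rceil)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
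We consider least-squares solvers that replace the Hessian of an $n\times d$ matrix $A$ by a sketched Hessian in every iteration. Li, Lin, Liu, Vakilian and Woodruff learn the positions and values of these sketches so that each one is a good subspace embedding, and they set aside the problem of training the whole sequence jointly. We study how much joint training can achieve when the learner knows $A$ but not the right-hand side, and the solver may take linear combinations of earlier directions. For sketches with $m\ge 4d$ rows and $s$ real non-zero entries per column, we show that $\Theta(\lceil d/\sqrt{ms}\rceil)$ iterations are sufficient, and in the worst case necessary, to return the \emph{exact} solution in exact arithmetic. In particular, $O(\sqrt d)$ CountSketches with $4d$ rows suffice for every matrix, although counting parameters suggests that order $d$ are needed. We also show that if the number of iterations is below this threshold by a factor of order $\sqrt{\log d}$, then linear solvers with polynomially bounded parameters cannot improve the worst-case rate $\sqrt{d/m}$ of a Gaussian sketch by any fixed factor. With $O(\log d)$-bit parameters the same holds for up to order $d^2/(ms\log d)$ iterations.
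\end{abstract}

\section{Introduction}

Indyk, Vakilian and Yuan~\cite{IVY19} proposed to train the non-zero values of a sparse sketching matrix. Li, Lin, Liu, Vakilian and Woodruff~\cite{LLLVW23} went on to train their positions, and applied learned sketches to second-order optimization. Their main example is the Iterative Hessian Sketch (IHS) of Pilanci and Wainwright~\cite{PW16}. For the problem $\min_x\norm{Ax-b}_2$ with $A\in\R^{n\times d}$, it performs the update
\begin{equation}\label{eq:ihs}
x_t=x_{t-1}+(A^\top S_t^\top S_tA)^{-1}A^\top(b-Ax_{t-1}),\qquad S_t\in\R^{m\times n}.
\end{equation}
If $A$ has few rows of large leverage score and these rows can be predicted, Theorem~6.1 of~\cite{LLLVW23} gives CountSketches for which each iteration multiplies the error by $\sqrt{d/m}$, up to logarithmic factors.

This guarantee treats the sketches one at a time. As noted in~\cite[Appendix~B]{LLLVW23}, the natural objective is the final error as a function of the entire sequence $S_1,\dots,S_T$. That objective is set aside there because its gradients are hard to compute, which leaves open how much is lost. The loss could be large. The final error is governed by a product of $T$ matrices, and such a product can vanish although none of its factors is small.

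A count of parameters suggests when this should happen. Take $n=2m$ and allow $s$ non-zero entries per column. Exactness for all $b$ is a system of $d^2$ equations, and each sketch contributes $2ms$ unknowns, so one expects to need about $d^2/(ms)$ iterations. We show that for solvers which remember their earlier directions, the right answer is the square root of this number.

\paragraph{The Jointly Learned Sketch Model.}
The learner is given $A$ and unlimited training time. It outputs $T$ sketches with $m$ rows and at most $s$ non-zero entries per column. The case $s=1$ is a CountSketch with learned positions and values, where a value may be zero. The solver then receives $b$. In iteration $t$ it solves one system in the $t$-th sketched Hessian and multiplies once by $A^\top A$, and it may form linear combinations freely. Knowing $A$ corresponds to a training distribution in which only $b$ varies. Our lower bounds therefore apply to every training procedure, while our upper bound concerns this situation only.

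\paragraph{Our Results.}
Our main result determines the number of iterations needed for an exact solution. For every $A$ of full column rank and every $m\ge4d$, we construct $O(\lceil d/\sqrt{ms}\rceil)$ sketches and fixed coefficients that solve the problem for all $b$ (Theorem~\ref{thm:upper}). This is optimal for almost every $A$ with $2m$ rows, even if the sketches have arbitrary real entries and the coefficients are chosen with knowledge of the solution (Theorem~\ref{thm:exact}).

We then study the error before this threshold. For each fixed $\delta>0$ there is a matrix on which the worst-case relative error after $T$ iterations is at least $((1-\delta)\sqrt{d/m})^T$ in two regimes (Corollary~\ref{cor:rate}). The first is $T\le c_\delta d/\sqrt{ms\log d}$, for linear solvers with polynomially bounded real parameters. The second is $T\le c_\delta d^2/(ms\log d)$, for solvers with $O(\log d)$-bit parameters. The rate $\sqrt{d/m}$ is attainable (Remark~\ref{rem:bss}). In these regimes, no choice of positions and values improves the rate of~\cite{LLLVW23} in the worst case by more than its logarithmic factors.

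The construction shows what sparse sketches can express; it is not proposed as a practical solver. It uses exact arithmetic, and we prove no upper bound on the precision it needs. It also uses memory. The lower bounds cover the memoryless update~\eqref{eq:ihs}, but we do not know whether that update can terminate equally fast.

\paragraph{Additional Related Work.}
The closest results are due to Lacotte and Pilanci. They introduced essentially our class of solvers~\cite{LP19}, and found the optimal asymptotic rate for one fixed Gaussian, Haar or randomized Hadamard sketch~\cite{LP20}. Epperly and Webber~\cite{EW26} proved that Haar sketches are minimax optimal among oblivious sketches for the one-shot sketch-and-solve method. In these works the sketch is independent of $A$. Lower bounds for linear systems in the matrix-vector model~\cite{BHSW20,DEM26} do not allow learned preconditioners.

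Our construction adapts the block Krylov approach to linear systems of Eberly et al.~\cite{EGGSV07} and Peng and Vempala~\cite{PV21}, which rests on displacement rank~\cite{KKM79}. The new point is that sketched Hessians can carry out the entire computation, for every $A$. Our lower bounds use conditioning of a rotation-invariant matrix, as in~\cite{BHSW20}. They handle preprocessing by solving many instances at once, a device from time-space tradeoffs in cryptography (see, e.g.,~\cite{CGLQ20}).

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
Throughout, $A$ has rank $d$ and $x^*=A^\dagger b$. The \emph{relative error} of $\hat x$ is $\norm{A(\hat x-x^*)}_2/\norm{Ax^*}_2$. A matrix is \emph{$s$-sparse} if each column has at most $s$ non-zero entries. We write $P_Q$ for the orthogonal projection onto a subspace $Q$, and $Q+v$ for $Q+\Span\{v\}$. A \emph{Haar matrix} is a uniformly random $n\times d$ matrix with orthonormal columns. The letters $c,C$ denote positive absolute constants that may change from line to line.

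\medskip\noindent\textbf{Sketched solvers.}
A \emph{schedule} is a sequence $S_1,\dots,S_T\in\R^{m\times n}$ for which all $H_t=A^\top S_t^\top S_tA$ are invertible. For a Haar matrix $A$ this holds almost surely if every $S_t$ has rank at least $d$, which we always assume. A \emph{run} of the schedule on $b$ consists of vectors
\begin{equation}\label{eq:run}
u_t\in\Span\{A^\top b,\ A^\top Ay_1,\dots,A^\top Ay_{t-1}\},\qquad y_t=H_t^{-1}u_t\qquad(1\le t\le T),
\end{equation}
and an output $\hat x\in\Span\{y_1,\dots,y_T\}$. A \emph{method} is a schedule together with a \emph{rule} that gives the coefficients of these combinations as Borel functions of the vectors computed so far. The method is \emph{linear} if the coefficients are constants.

Started at $x_0=0$, IHS with any step sizes and momentum parameters is a linear method, and preconditioned and flexible conjugate gradients are methods. In~\cite{LP19} each $u_t$ must be the gradient at a point of $\Span\{y_1,\dots,y_{t-1}\}$. Every $u_t$ in~\eqref{eq:run} is a combination of two such gradients, so the two models agree up to a factor of two in $T$.

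\medskip\noindent\textbf{Orthonormal coordinates.}
The coefficients in~\eqref{eq:run} and the relative error are unchanged by a change of basis in $\R^d$. We may therefore take $A=U$ with $U^\top U=I$. Then $g:=U^\top b$ equals $x^*$, and $u_t\in\Span\{g,y_1,\dots,y_{t-1}\}$. The task is to express $g$ as a combination of $y_1,\dots,y_T$.

\section{Description of Our Approach}

\noindent\textbf{Upper Bound.}
Let $p\approx\sqrt{ms}$. A sketch has too few parameters to act in a prescribed way on $p$ vectors in $\R^d$, but it has enough to prescribe a $p\times p$ compression of its inverse Hessian. Two sketches that differ in $p$ rows have inverse Hessians whose difference has rank at most $p$, and this difference reads off the compression. A constant number of iterations thus multiplies by an arbitrary $p\times p$ matrix. Expanding $g$ in a block Krylov basis appears to take $(d/p)^2$ such multiplications. Displacement structure reduces this to $O(d/p)$.

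\medskip\noindent\textbf{Lower Bounds.}
Let $U$ be a Haar matrix and fix a method. We track a subspace $Q\subseteq\R^n$ that contains all that the run has revealed. Given the past, $U$ is invariant under rotations of $Q^\perp$, up to a weight that is a product of determinants. The Gauss--Markov inequality then limits how much one solve can reduce $\dist(Ug,Q)$, whatever the sketch is. The argument continues through order $d/T$ independent right-hand sides. It shows that the inputs which the method solves exactly have codimension $\Omega(d^2/T)$. The learner has $O(Tms)$ parameters, so it needs $T^2ms=\Omega(d^2)$.

\section{Sketch Learning: Exact Solution}\label{sec:upper}

We describe the construction in orthonormal coordinates. All sketches extend one base sketch with Hessian $H_0$ by at most $p$ further buckets. If the contents of these buckets are the columns of $W\in\R^{d\times p}$, one iteration applies $K_W=(H_0+WW^\top)^{-1}$. Write $K=H_0^{-1}$. We fix one choice $B$ of bucket contents and put $Y=KB$ and $N=(I+B^\top KB)^{-1}$. The Woodbury identity gives
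\begin{equation}\label{eq:woodbury}
K-K_B=YNY^\top .
\end{equation}
We store a vector $z\in\R^p$ as $Yz$. The positions come from an array of rows of $U$ with $p$ columns. The buckets of $B$ are the columns of this array, and the buckets of every other $W$ are its rows. With this choice, eight iterations multiply a stored vector by any $p\times p$ matrix (Lemma~\ref{lem:gadget}).

The base sketch is exact on the orthogonal complement of a certain subspace $F$. Let $r=\lceil\dim F/p\rceil$ and $\ell_i(x)=\prod_{h\in[r]\setminus\{i\}}(x-h)$. We find $p\times p$ matrices $C_i,C_i',D_j,D_j'$ such that, on $F$,
\begin{equation}\label{eq:identity}
I=\sum_{i,j=1}^r \ell_i(K)\,Y\,\frac{C_iD_j+C_i'D_j'}{i+j}\,Y^\top\ell_j(-K).
\end{equation}
The indices $i$ and $j$ interact only through a scalar, and scalar combinations cost no iterations. Algorithm~\ref{alg:exact} evaluates this formula.

\begin{algorithm}[H]
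\begin{algorithmic}[1]
\STATE Compute $Kg$, put $g'=g-Kg\in F$, and compute $Kg',\dots,K^{r-1}g'$ \hfill $\rhd$ $r$ iterations
\STATE For $j\in[r]$, store $Nz_j$ using~\eqref{eq:woodbury}, where $z_j=Y^\top\ell_j(-K)g'$ \hfill $\rhd$ $2r$ iterations
\STATE For $j\in[r]$, store $D_jz_j$ and $D_j'z_j$ \hfill $\rhd$ $16r$ iterations
\STATE For $i\in[r]$, store $v_i=C_i\sum_j\frac{D_jz_j}{i+j}+C_i'\sum_j\frac{D_j'z_j}{i+j}$ \hfill $\rhd$ $16r$ iterations
\STATE \textbf{return} $Kg+\sum_i\ell_i(K)Yv_i$, evaluated by Horner's rule \hfill $\rhd$ $r-1$ iterations
\end{algorithmic}
\caption{\textsc{Exact solution with jointly learned sketches}}
\label{alg:exact}
\end{algorithm}

If $U$ has too few independent rows to fill the array, a single sketch reproduces its Hessian exactly. We obtain the following theorem, which is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $m\ge4d$ and $s\ge1$. For every $A\in\R^{n\times d}$ of rank $d$ there is a linear method with $O(\lceil d/\sqrt{ms}\rceil)$ iterations, using $s$-sparse real sketches with $m$ rows, that outputs $x^*$ for every $b$.
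\end{theorem}

\section{Sketch Learning: Lower Bounds}\label{sec:lower}

The results of this section follow from one small-ball estimate, proved in Appendix~\ref{app:smallball}. We deduce them in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Exact solution.}
The first bound matches Theorem~\ref{thm:upper}. It places no restriction on the size of the entries, or on how the coefficients of a run depend on $A$ and $b$.

\begin{theorem}\label{thm:exact}
Let $m\ge2d$, $n=2m$ and $1\le T\le cd/\sqrt{ms}$. For almost every $A\in\R^{n\times d}$ and every schedule of $T$ real $s$-sparse sketches with $m$ rows, the set of $b$ on which some run outputs $x^*$ has measure zero.
\end{theorem}

\noindent\textbf{Convergence rate.}
Define
\[
\rho=\sqrt{\frac dm\cdot\frac{n-m}{n-d}}.
\]
This is the optimal asymptotic rate for one fixed Haar sketch~\cite{LP20}. The next theorem says that a learner who outputs $o(d^2)$ bits cannot improve on it within $o(d)$ iterations, even with dense sketches.

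\begin{theorem}\label{thm:rate}
Let $0<\delta\le1/2$, $4d\le2m\le n$ and $1\le T\le c\delta^2d$. Fix a family of at most $\exp(c\delta^4d^2)$ methods, each with $T$ sketches of $m$ rows, and let $A$ be a Haar matrix. With probability at least $1-\exp(-c\delta^4d^2)$, every method in the family has relative error greater than $((1-\delta)\rho)^T$ for all but an $\exp(-c\delta^2dT)$ fraction of the unit vectors $x^*$.
\end{theorem}

For $R\ge2$, call a linear method \emph{$R$-bounded} on $A$ if its coefficients and sketch entries have magnitude at most $R$, and $\norm{S_tAx}_2\ge\norm{Ax}_2/R$ for all $t$ and $x$. Call a method \emph{$w$-bit} if its non-zero sketch entries come from a fixed set of $2^w$ numbers and its rule comes from a fixed list of $2^{Tmsw}$ rules. In the range below, this list has room for conjugate gradients and for all linear rules with $w$-bit coefficients.

\begin{corollary}\label{cor:rate}
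Let $0<\delta\le1/2$ and $m\ge2d$, and consider methods with $T$ sketches that are $s$-sparse and have $m$ rows. For each of the following classes there is a matrix $A$ with $O(m/\delta)$ rows on which every method of the class has relative error at least $\big((1-\delta)\sqrt{d/m}\big)^T$ for some $b$:
\begin{enumerate}
\item the $R$-bounded linear methods, if $T^2ms\log(mR)\le c\delta^5d^2$;
\item the $w$-bit methods, if $Tms(w+\log m)\le c\delta^5d^2$.
\end{enumerate}
\end{corollary}

By the second part, high precision is unavoidable in Theorem~\ref{thm:upper}. To halve the rate within $O(d/\sqrt{ms})$ iterations, a method needs $w+\log m=\Omega(d/\sqrt{ms})$.

\begin{remark}[Sharpness]\label{rem:bss}
The rate $\sqrt{d/m}$ is attained by combining known results. Batson, Spielman and Srivastava~\cite{BSS12} show that one can select and rescale $m$ rows of $U$ so that the sketched Hessian has condition number at most $\big((\sqrt m+\sqrt d)/(\sqrt m-\sqrt d)\big)^2$. This sketch is $1$-sparse. Running~\eqref{eq:ihs} with its multiples given by the Chebyshev step sizes yields relative error at most $2(d/m)^{T/2}$, and so does conjugate gradients. Discarding rows of leverage score below $n^{-4}$ beforehand makes the weights polynomially bounded in $n$. For conjugate gradients they can also be rounded to $O(\log n)$ bits. Both changes cost a factor $1+O(1/n)$ in the rate.
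\end{remark}

\begin{remark}[Constraints]
If a convex constraint set contains a neighborhood of $0$, constrained IHS coincides with~\eqref{eq:ihs} for all sufficiently small $b$. The worst-case lower bounds thus also apply to IHS for the LASSO problem considered in~\cite{LLLVW23}.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $a_1,\dots,a_n\in\R^d$ be the rows of $U$, so that $\sum_ia_ia_i^\top=I$. For an ordered set $G$ of indices, $A_G$ denotes the matrix with columns $a_i$, $i\in G$. Put
\[
p=\min\big\{d,\ \max\{1,\lfloor\sqrt{ms/12}\rfloor\}\big\}.
\]
We construct a linear method with at most $36\lceil d/p\rceil$ iterations. Sketches with fewer than $m$ rows are padded with zero rows.

\subsection{Selecting the Rows}

We first need a sparse form of the rank reduction of Barvinok and Pataki~\cite{Bar95,Pat98}.

\begin{lemma}\label{lem:pataki}
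If $Z$ has rank less than $p$, there is an $s$-sparse $S$ with at most $2p^2/s+p$ rows such that $(SZ)^\top SZ=Z^\top Z$.
\end{lemma}

\begin{proof}
We maintain a block-diagonal $S$ that satisfies the identity and whose $j$-th block $S^{(j)}$ has $r_j\le s$ rows. Start with $S=I$ and blocks of size one. If two blocks have at most $s$ rows in total, regard them as one block.

Suppose that $\sum_jr_j(r_j+1)>p^2$. For symmetric $\Delta$, the condition $(SZ)^\top\Delta SZ=0$ amounts to at most $p^2/2$ linear equations. It therefore has a non-zero symmetric solution with diagonal blocks $\Delta_j\in\R^{r_j\times r_j}$ and zeros elsewhere. Scale it so that its least eigenvalue is $-1$. Write $I+\Delta_j=R_j^\top R_j$ with $R_j$ of full row rank, and replace $S^{(j)}$ by $R_jS^{(j)}$. This preserves the identity and removes at least one row.

When neither move applies, $\sum_jr_j^2\le p^2$ and all blocks but at most one have $r_j>s/2$. These blocks have at most $2p^2/s$ rows in total, and the remaining block has at most $p$.
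\end{proof}

Let $F\subseteq\R^d$ be a subspace that maximizes $\#\{i:a_i\in F\}-2\dim F$, and let $f=\dim F$. Comparing $F$ with $\R^d$ shows that $I_0=\{i:a_i\notin F\}$ has at most $2(d-f)$ elements. Comparing $F$ with a subspace $F'\subseteq F$ shows that at least $2(f-\dim F')$ rows lie in $F\setminus F'$. By Edmonds' base packing theorem~\cite{Edm65}, this last condition is equivalent to the existence of two disjoint index sets $I_1,I_2$ whose rows are bases of $F$. Note that $|I_0|+|I_1|+|I_2|\le2d$.

All other rows lie in $F$. From them, greedily extract disjoint groups $G_1,G_2,\dots$ of $p$ linearly independent rows, until there are $\lceil p/s\rceil$ groups.

Suppose this fails. Then fewer than $p^2/s$ rows were extracted, and the leftover rows have rank less than $p$. Apply Lemma~\ref{lem:pataki} to the leftover rows, and give every other row its own bucket with value one. The sketched Hessian equals $I$, so one iteration suffices. If $p>1$, the sketch has at most $2d+3p^2/s+p\le3d+m/4\le m$ rows. If $p=1$, the leftover rows are zero and $2d$ rows suffice.

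From now on we assume that the extraction succeeds. In particular $f\ge p$. Put $r=\lceil f/p\rceil$.

\subsection{The Base Sketch and the Krylov Basis}

Number the rows so that $I_1=[f]$. The base sketch gives each row in $I_0\cup I_1$ its own bucket, with values such that
\[
H_0=\sum_{i\in I_0}a_ia_i^\top+\sum_{i=1}^f\tau^{f+1-i}a_ia_i^\top ,
\]
where $\tau\ge1$ is chosen below. The first sum equals $I-\sum_{a_i\in F}a_ia_i^\top$. Hence $H_0$ is the identity on $F^\perp$, preserves $F$, and is positive definite. It follows that $g-Kg\in F$ for every $g$, where $K=H_0^{-1}$.

The $p$ further buckets will use only rows outside $I_0\cup I_1$. So all sketched Hessians preserve $F$, and every sketch has at most $2(d-f)+f+p\le2d$ rows. We now restrict all operators to $F$ and identify $F$ isometrically with $\R^f$.

\begin{lemma}\label{lem:krylov}
There exist $\tau$ and $B\in\R^{f\times p}$, whose columns are linear combinations of pairwise disjoint sets of rows outside $I_0\cup I_1$, such that
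\begin{enumerate}
\item[(a)] the columns of $B,KB,\dots,K^{r-1}B$ span $F$;
\item[(b)] $B^\top K^2A_{G_j}$ is invertible for every $j\le\lceil p/s\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Courant--Fischer theorem, the eigenvalues $\lambda_1\ge\dots\ge\lambda_f$ of $H_0$ satisfy $\lambda_i=\Theta(\tau^{f+1-i})$ as $\tau\to\infty$. Along some sequence $\tau\to\infty$, the orthogonal matrices $E(\tau)$ of eigenvectors converge to a matrix $E$. Split $[f]$ into consecutive intervals $J_1,\dots,J_r$, all of size $p$ except possibly the last, and write $E_J$ for the columns of $E$ indexed by $J$. The Laplace expansion of $\det(E^\top A_{I_2})\ne0$ along these blocks of rows has a non-zero term. So $I_2$ splits into groups $G_1',\dots,G_r'$ such that every $E_{J_j}^\top A_{G_j'}$ is square and invertible.

Write all groups $G_j$ and $G_j'$ as the rows of an array, and let bucket $h\in[p]$ receive the $h$-th member of every group that has one. As the values vary, the matrix $B$ of bucket contents ranges over a linear space $\mathcal B$. This space contains $A_G$, padded with zero columns if necessary, for every group $G$.

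Let $B^{(j)}$ consist of the first $|J_j|$ columns of $B$. Each $\det(E_{J_j}^\top B^{(j)})$ is a non-zero polynomial on $\mathcal B$, so we can pick $B$ at which none of them vanishes. Another Laplace expansion gives
\[
\det\big[H_0^{r-1}B^{(1)},\ H_0^{r-2}B^{(2)},\ \dots,\ B^{(r)}\big]
=\sum_{(J'_1,\dots,J'_r)}\pm\prod_{j=1}^r\Big(\det\big(E(\tau)_{J_j'}^\top B^{(j)}\big)\prod_{i\in J_j'}\lambda_i^{r-j}\Big),
\]
where the sum is over partitions of $[f]$ with $|J_j'|=|J_j|$. The determinants on the right are bounded. By the rearrangement inequality, the partition $(J_1,\dots,J_r)$ carries a strictly higher power of $\tau$ than any other, and its determinants have non-zero limits. So the left side is non-zero for some $\tau$, which we now fix.

The left side is then a non-zero polynomial on $\mathcal B$. Wherever it does not vanish, multiplying by $K^{r-1}$ gives (a). Each $\det(B^\top K^2A_{G_j})$ is also a non-zero polynomial on $\mathcal B$, since it is positive at $B=A_{G_j}$. Choose $B$ outside the zero sets of these polynomials.
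\end{proof}

Fix this $B$, and let $Y=KB$ and $N=(I+B^\top KB)^{-1}$.

\subsection{Multiplying by a Dense Matrix}

\begin{lemma}\label{lem:gadget}
For every $D\in\R^{p\times p}$, eight iterations with $s$-sparse sketches and fixed coefficients compute $YDz$ from $Yz$, for all $z\in\R^p$.
\end{lemma}

\begin{proof}
Let bucket $h\in[p]$ receive all rows of $G_{\lceil h/s\rceil}$. Each row lies in at most $s$ buckets. The $h$-th column of the resulting matrix $W$ is an arbitrary vector in the span of that group. By Lemma~\ref{lem:krylov}(b), the linear map $W\mapsto Y^\top KW=B^\top K^2W$ is onto $\R^{p\times p}$. Let $X\mapsto W_X$ be a linear right inverse. The Woodbury identity gives
\[
\Phi(X):=Y^\top(K-K_{W_X})Y=X\,(I+W_X^\top KW_X)^{-1}X^\top .
\]
As $t\to0$, the derivative at $X=I$ of $X\mapsto t^{-2}\Phi(tX)$ tends to $\Delta\mapsto\Delta+\Delta^\top$, which is onto the symmetric matrices. So the image of $\Phi$ contains a non-empty open set of symmetric matrices. Consequently every symmetric $\Sigma$ equals $\lambda(\Phi(X)-\Phi(X'))$ for some scalar $\lambda$ and some $X,X'$. By~\eqref{eq:woodbury},
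\[
\lambda\,(K-K_B)(K_{W_{X'}}-K_{W_X})\,Yz=YN\Sigma z ,
\]
and the left side takes four iterations. Doing this twice multiplies $z$ by $(N\Sigma_1N)\Sigma_2$, which is an arbitrary product of two symmetric matrices. By a theorem of Frobenius, every real square matrix is such a product~\cite{Bos86}.
\end{proof}

\subsection{Completing the Proof}

It remains to establish~\eqref{eq:identity}. The $\ell_i$ form a basis of the polynomials of degree less than $r$. By Lemma~\ref{lem:krylov}(a) and the invertibility of $K$, the columns of $\ell_1(K)Y,\dots,\ell_r(K)Y$ span $F$, and the same holds with $\ell_j(-K)$ in place of $\ell_j(K)$. So there are column selection matrices $Z_i,Z_j'$ for which
\[
V=\big[\ell_i(K)YZ_i\big]_{i\le r},\qquad V'=\big[\ell_j(-K)YZ_j'\big]_{j\le r}
\]
are invertible $f\times f$ matrices. Let $\Lambda$ be the diagonal matrix equal to $i$ on the $i$-th block of columns of $V$, and define $\Lambda'$ in the same way for $V'$. The polynomial $(x-i)\ell_i(x)$ does not depend on $i$. Hence $KV-V\Lambda$ and $KV'+V'\Lambda'$ have rank at most $p$.

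Put $\Gamma=V^{-1}(V'^\top)^{-1}$. Since $K$ is symmetric,
\[
V(\Lambda\Gamma+\Gamma\Lambda')V'^\top=(V\Lambda V^{-1}-K)+(V'\Lambda'V'^{-1}+K)^\top ,
\]
which has rank at most $2p$. So the $rp\times rp$ matrix with blocks $(i+j)Z_i\Gamma_{ij}Z_j'^\top$ has rank at most $2p$, and its blocks can be written as $C_iD_j+C_i'D_j'$ with $p\times p$ factors. Substituting this in $I=V\Gamma V'^\top$ gives~\eqref{eq:identity}.

Algorithm~\ref{alg:exact} therefore returns $Kg+g'=g$. Lines 3 and 4 apply Lemma~\ref{lem:gadget} to the matrices $D_jN^{-1}$, $D_j'N^{-1}$, $C_i$ and $C_i'$. Each query is a combination of $g$ and earlier answers, the output is a combination of answers, and no coefficient depends on $g$. The number of iterations is less than $36r\le36\lceil d/p\rceil$. \qed

\section{A Small-Ball Estimate}\label{app:smallball}

Assume $4d\le2m\le n$. For a sketch $S$, let $\sigma_1,\dots,\sigma_d$ be the singular values of $P_{\row(S)}U$. For $\mu>0$, call $U$ \emph{$\mu$-regular} for $S$ if
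\[
\sum_{i=1}^d\min\{\sigma_i^{-2}-1,\ 400\mu\}\ \ge\ \mu d ,
\]
and define
\[
\Gamma_\mu=\frac{n-d}{n-m}+\frac{n-d}{\mu d}.
\]

\begin{theorem}\label{thm:smallball}
There is an absolute constant $\alpha_0\in(0,1/2)$ such that the following holds. Let $0<\alpha\le\alpha_0$ and $\theta=\lceil\alpha d\rceil$, and let $k,T$ be positive integers with $kT\le\alpha^2d$. Fix $k$ methods with a common schedule $S_1,\dots,S_T$. Let $U$ be a Haar matrix and let $g_1,\dots,g_k$ be uniform unit vectors, all independent. Let $e_i$ be the error of the $i$-th method when $x^*=g_i$, and let $\cG$ be the event that $U$ is $\mu$-regular for every $S_t$. Then for all $\eps>0$,
\[
\Pr[e_1,\dots,e_k\le\eps]\ \le\ 2\Pr[\cG^c]+\Big(\eps^2\big((1+C\alpha)\Gamma_\mu\big)^T\Big)^{\theta k}.
\]
\end{theorem}

These parameters are fixed for the rest of this appendix. Note that $\alpha^2d\ge1$.

\subsection{Two Estimates on the Sphere}

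\begin{lemma}\label{lem:sphere}
Let $\omega$ be uniform on the unit sphere of $\R^N$.
\begin{enumerate}
\item[(a)] If $0\preceq G\preceq I$ and $\tr G\ge t>2j$ for a positive integer $j$, then $\E(\omega^\top G\omega)^{-j}\le(N/(t-2j))^j$.
\item[(b)] If $J$ is a polynomial of degree at most $2\ell$ that is non-negative on the sphere, and $X\ge0$ is an even function, then $\E[JX]\le9^\ell\,\E[J]\,(\E X^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=x/\norm x_2$ for a standard Gaussian $x$, so that $\omega$ and $\norm x_2$ are independent.

(a) For $\gamma\in[0,1]$ and $\lambda\ge0$ we have $1+2\lambda\gamma\ge(1+2\lambda)^\gamma$. Hence $\E e^{-\lambda x^\top Gx}\le(1+2\lambda)^{-t/2}$, and
\[
\E(x^\top Gx)^{-j}\le\frac1{(j-1)!}\int_0^\infty\frac{\lambda^{j-1}\,d\lambda}{(1+2\lambda)^{t/2}}=\prod_{i=1}^j\frac1{t-2i}.
\]
Divide by $\E\norm x_2^{-2j}$, which is at least $N^{-j}$ by Jensen's inequality.

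(b) Replace $J$ by its even part. On the sphere this agrees with a homogeneous polynomial $\tilde J$ of degree $2\ell$. In Gaussian space, hypercontractivity~\cite{Jan97} gives $\norm{\tilde J}_{L^4}\le3^\ell\norm{\tilde J}_{L^2}$, so H\"older's inequality gives $\norm{\tilde J}_{L^2}\le9^\ell\norm{\tilde J}_{L^1}$. The same inequality holds on the sphere, because the $L^2$ norm of the radial factor $\norm x_2^{2\ell}$ is at least its $L^1$ norm. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Conditioning on a Solve}

For a subspace $Q\subseteq\R^n$, let $O_Q$ be the group of orthogonal maps that fix $Q$ pointwise. The orbit of $U$ under $O_Q$ consists of all $V$ with orthonormal columns and $P_QV=P_QU$. Let $\nu_{Q,U}$ be the invariant probability measure on this orbit.

Let $J(V)$ be a fixed product of factors of the form $\det(V^\top S_t^\top S_tV)$, so that $J(U)>0$ almost surely. A \emph{view with weight $J$} is a $\sigma$-field $\cF$ together with a random subspace $Q$, such that $Q$ and $P_QU$ are $\cF$-measurable and the law of $U$ given $\cF$ is proportional to $J\,d\nu_{Q,U}$. All $\sigma$-fields are completed by null sets.

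Three operations turn a view into another view with the same weight. We may adjoin independent randomness to $\cF$. We may reveal $Uy$ for an $\cF$-measurable $y$, replacing $Q$ by $Q+Uy$. We may reveal $U^\top v$ for an $\cF$-measurable $v$, replacing $Q$ by $Q+v$. Indeed, for $J=1$ the new conditional law is invariant under the smaller group and lives on one of its orbits (for the second operation, note that $U^\top(Uy)=y$). A general weight carries over by Bayes' rule.

A solve is different, because it changes the weight. We perturb its right-hand side so that repeated or otherwise degenerate queries need no separate treatment.

\begin{lemma}\label{lem:solve}
Let $(\cF,Q)$ be a view with weight $J$, and let $u$ be $\cF$-measurable. Let $S$ be a sketch of the schedule, $M=S^\top S$ and $H=U^\top MU$. Take an independent standard Gaussian $h\in\R^d$, and let $(\cF',Q')$ be the view obtained by adjoining $h$ and revealing $Uh$. For $\eta>0$ put
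\[
y_\eta=H^{-1}(u+\eta h),\qquad Q_\eta=Q'+\Span\{Uy_\eta,\ MUy_\eta\}.
\]
Then $Q^+=\lim_{\eta\to0}Q_\eta$ exists. Together with $\cF^+=\cF'\vee\sigma(Q^+,P_{Q^+}U)$ it forms a view with weight $J^+=J\det H$. Moreover, $y=H^{-1}u$ is $\cF^+$-measurable and $Uy\in Q^+$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and change variables from $h$ to $y_\eta$. Given $\cF$, the pair $(U,y_\eta)$ has density proportional to
\[
J(U)\,\det H\,\exp\big(-\norm{Hy_\eta-u}_2^2/(2\eta^2)\big)
\]
with respect to the product of the orbit measure and Lebesgue measure. Condition on $y_\eta$, then on $Uy_\eta$, and then on $U^\top(MUy_\eta)=Hy_\eta$. The orbit measure becomes that of $Q+\Span\{Uy_\eta,MUy_\eta\}$, and the exponential becomes a constant. Now $h$ is determined, and we reveal $Uh$. The result is a view with subspace $Q_\eta$ and weight $J^+$, whose $\sigma$-field contains $\cF'$. So for every bounded $\cF'$-measurable $\zeta$ and every continuous $\phi$,
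\begin{equation}\label{eq:resample}
\E[\zeta\,\phi(Q_\eta,U)]=\E[\zeta\,\bar\phi(Q_\eta,U)],\qquad
\bar\phi(Q,U):=\frac{\int\phi(Q,V)J^+(V)\,d\nu_{Q,U}(V)}{\int J^+\,d\nu_{Q,U}}.
\end{equation}

The vectors spanning $Q_\eta$ are affine in $\eta$. For small $\eta>0$, its dimension is therefore constant and its Pl\"ucker coordinates are polynomials in $\eta$. Thus $Q_\eta$ converges in a Grassmannian, and the limit contains $Q'$, $Uy$ and $MUy$. The function $\bar\phi$ is bounded, and it is continuous wherever $J^+(U)>0$. So~\eqref{eq:resample} holds for $Q^+$ by bounded convergence. Applying it to products of $\phi$ with continuous functions of $(Q,P_QU)$ identifies the law of $U$ given $\cF^+$.

Finally, if $V=OU$ with $O\in O_{Q^+}$, then $Vy=Uy$ and $V^\top MVy=U^\top MUy=u$. So $y$ is almost surely constant under this conditional law.
\end{proof}

\subsection{Progress in One Iteration}

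Let $L=\col(U)$, let $g$ be an $\cF$-measurable unit vector, and put $\xi=Ug$. The \emph{potential} of a view $(\cF,Q)$ is $\Psi=\dist(\xi,Q)$. Call the view \emph{closed} if $\Psi>0$ and $P_L$ maps $Q+\xi$ into itself. The potential and closedness are constant along orbits, hence $\cF$-measurable. For a closed view, put
\[
\omega=P_{Q^\perp}\xi/\Psi,\qquad L'=L\cap(Q+\xi)^\perp,\qquad d'=\dim L'\ge d-\dim Q-1 .
\]
Then $Q$, $\omega$ and $L'$ are mutually orthogonal, and closedness gives
\begin{equation}\label{eq:split}
L\subseteq Q\oplus\Span\{\omega\}\oplus L'.
\end{equation}

\begin{lemma}\label{lem:step}
In Lemma~\ref{lem:solve}, suppose that $J$ has at most $kT$ factors and $\dim Q'\le4kT$. Let $\Psi'$ and $\Psi^+$ be the potentials of $Q'$ and $Q^+$. On the event that $(\cF',Q')$ is closed and $Uu\in Q'+\xi$,
\[
\E\big[\mathbf 1_{\cG}\,(\Psi'/\Psi^+)^{2\theta}\ \big|\ \cF'\big]\le\big((1+C\alpha)\Gamma_\mu\big)^\theta ,
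\]
and $(\cF^+,Q^+)$ is closed almost surely on $\cG$.
\end{lemma}

\begin{proof}
Write $Q$ for $Q'$ and $q$ for its dimension, and define $\omega,L',d'$ from this view. Let the columns of $U'$ be an orthonormal basis of $L'$, and put
\[
Z=(U'^\top MU')^{-1}U'^\top M,\qquad \Pi=U'Z,\qquad \mathcal N=\row(S)\cap L'^\perp .
\]
The map $\Pi$ is a projection onto $L'$. Since $S$ is injective on $L'$, we have $\dim\mathcal N\le m-d'$.

\emph{Step 1: a bound that does not depend on the query.}
Let $z=Uy_\eta$. Then $P_LMz=U(u+\eta h)\in Q+\xi$. So $Q_\eta+\xi$ is $P_L$-invariant, and $Mz\perp L'$. The latter means that $Mz\in\mathcal N$ and $\Pi z=0$. By~\eqref{eq:split}, $z=(I-\Pi)z$ lies in $(I-\Pi)(Q+\omega)$. Hence every $Q_\eta$, and therefore $Q^+$, is contained in
\[
\widetilde Q=(Q+\mathcal N)+\Pi Q+\Span\{\omega-\Pi\omega\}.
\]
Put $\kappa=\dist(\omega,Q+\mathcal N)$ and $\tau=\dist(\Pi\omega,\Pi Q)$. The first distance is measured inside $L'^\perp$ and the second inside $L'$. So $\dist(\omega,\widetilde Q)^2=\min_\lambda\{(1-\lambda)^2\kappa^2+\lambda^2\tau^2\}$. Since $\Psi^+=\Psi'\dist(\omega,Q^+)$, we get
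\begin{equation}\label{eq:ratio}
(\Psi'/\Psi^+)^2\le\kappa^{-2}+\tau^{-2}.
\end{equation}

\emph{Step 2: the law of $\omega$.}
The subspace $\{x:Ux\perp Q,\ x\perp g\}$ is $\cF'$-measurable, and $U$ maps it onto $L'$. For this proof only, condition also on the restriction of $U$ to it. This fixes $L'$, $\Pi$ and $\mathcal N$, and gives a view with subspace $Q+L'$. Let $E=(Q+L')^\perp$, so that $\dim E\le n-d+1$.

By~\eqref{eq:split}, $U=U_0+\omega a^\top$, where $U_0=P_{E^\perp}U$ and $a=U^\top\omega$ are constant along the orbit. So $\omega$ has density proportional to $J(U_0+\omega a^\top)$ on the unit sphere of $E$. By the Cauchy--Binet formula, each factor of $J$ is a sum of squares of minors of a matrix $S_tU_0+(S_t\omega)a^\top$, and these minors are affine in $\omega$. The density is thus a polynomial of degree at most $2kT$.

\emph{Step 3: the two quadratic forms.}
The number $\kappa^2$ is the squared norm of the projection of $\omega$ onto $E\cap\mathcal N^\perp$, a space of dimension at least $n-m-q$. Next, $\tau^2=\norm{\Theta\Pi\omega}_2^2$, where $\Theta$ is the orthogonal projection onto $L'\cap(\Pi Q)^\perp$. Let $P=P_{\row(S)}$. The matrix $Z$ is a left inverse of $PU'$, so $ZZ^\top\succeq(U'^\top PU')^{-1}$ by the Gauss--Markov inequality. Using $\Theta\Pi P_Q=0$ and $ZU'=I$, we obtain
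\[
\Theta\Pi P_E\Pi^\top\Theta=\Theta U'(ZZ^\top-I)U'^\top\Theta\ \succeq\ \Theta U'\big((U'^\top PU')^{-1}-I\big)U'^\top\Theta .
\]
If the present orbit contains no matrix that is $\mu$-regular for $S$, then $\mathbf 1_\cG=0$ on it and there is nothing to prove. Otherwise take such a matrix $V$, and let $w_1\ge\dots\ge w_d$ be the numbers $\sigma_i(PV)^{-2}-1$. The space $L'$ has codimension at most $q+1$ in $\col(V)$, and the range of $\Theta$ has codimension at most $q$ in $L'$. By Cauchy interlacing, applied twice, the $i$-th largest eigenvalue of the form $\tau^2$ on $E$ is at least $w_{i+2q+1}$ for $i\le d-2q-1$. Hence $\tau^2\ge400\mu\,\omega^\top G\omega$ for some $0\preceq G\preceq I$ on $E$ with $\tr G\ge d/400-2q-1$.

\emph{Step 4: moments.}
We have $q\le4\alpha^2d$ and $\theta\le2\alpha d$. For uniform $\omega$ and small enough $\alpha_0$, Minkowski's inequality and Lemma~\ref{lem:sphere}(a) give
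\[
\norm{\kappa^{-2}+\tau^{-2}}_{L^{2\theta}}\le\frac{n-d+1}{n-m-q-4\theta}+\frac{n-d+1}{\mu\,(d-400(2q+1+4\theta))}\le(1+C\alpha)\Gamma_\mu .
\]
The function $\kappa^{-2}+\tau^{-2}$ is even. By Lemma~\ref{lem:sphere}(b), its $\theta$-th moment under the true density is at most $9^{kT}((1+C\alpha)\Gamma_\mu)^\theta$. Since $kT\le\alpha\theta$, the claimed bound follows from~\eqref{eq:ratio}.

In particular, $\Psi^+>0$ almost surely on $\cG$. In that case $Q_\eta+\xi$ converges to $Q^++\xi$, which is therefore $P_L$-invariant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smallball}}

Begin with the trivial view, with $Q=\{0\}$ and $J=1$, and run the $k$ methods one after another. To \emph{start} run $i$, reveal $Ug_{i-1}$ if $i>1$, and then adjoin $g_i$. During this run, potentials and closedness refer to $g_i$. Each iteration makes the two transitions of Lemma~\ref{lem:solve}: a \emph{noise} transition from $Q$ to $Q'$ and a \emph{solve} transition from $Q'$ to $Q^+$. By that lemma, each query $u$ is measurable when it is made and satisfies $Uu\in Q+\xi$. The weight never has more than $kT$ factors, and $\dim Q\le k(3T+1)\le4kT$.

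Number all views consecutively as $\cF_0\subseteq\cF_1\subseteq\cdots$. Let $\chi_j$ indicate that $\Pr[\cG\mid\cF_i]\ge1/2$ for all $i\le j$. By Doob's maximal inequality, the last $\chi_j$ vanishes with probability at most $2\Pr[\cG^c]$. Put $r_j=\Psi_j^{-2\theta}$ for a start and $r_j=(\Psi_{j-1}/\Psi_j)^{2\theta}$ for the other transitions. We show by induction that view $j\ge1$ is almost surely closed when $\chi_j=1$, and we bound $\E[\chi_jr_j\mid\cF_{j-1}]$ on the event $\chi_{j-1}=1$.

\emph{Start.} Just before $g_i$ is adjoined, $Q$ is $P_L$-invariant, because it is $\{0\}$ or the previous view was closed. So $\Psi_j$ is the norm of the projection of $Ug_i$ onto $L\cap Q^\perp$, which has dimension at least $d-4kT$. The new view is almost surely closed, and Lemma~\ref{lem:sphere}(a) gives the bound $(1+C\alpha)^\theta$.

\emph{Noise.} Adding $Uh\in L$ preserves $P_L$-invariance. By~\eqref{eq:split}, the component of $Uh$ orthogonal to $Q$ is $\lambda\omega+P_{L'}Uh$ for a scalar $\lambda$. Hence
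\[
\frac{\Psi_j^2}{\Psi_{j-1}^2}=\frac{\norm{P_{L'}Uh}_2^2}{\lambda^2+\norm{P_{L'}Uh}_2^2}\ge\frac{\norm{P_{L'}Uh}_2^2}{\norm h_2^2}.
\]
The new view is almost surely closed, and Lemma~\ref{lem:sphere}(a) again gives $(1+C\alpha)^\theta$.

\emph{Solve.} Since $r_j$ is $\cF_j$-measurable and $\chi_j\le2\Pr[\cG\mid\cF_j]$, Lemma~\ref{lem:step} gives the bound $2((1+C\alpha)\Gamma_\mu)^\theta$. The factor $2$ can be absorbed in $C$ because $\alpha\theta\ge1$. Closedness is $\cF_j$-measurable and holds almost surely on $\cG$, so it holds almost surely when $\chi_j=1$.

Let $\chi$ be the last indicator. Multiplying the bounds gives $\E[\chi\prod_jr_j]\le((1+C\alpha)\Gamma_\mu)^{\theta kT}$. At the end of run $i$ we have $U\hat x\in Q$, so the potential is at most $e_i$. The $r_j$ of each run telescope, and hence $\prod_jr_j\ge\prod_ie_i^{-2\theta}$ when $\chi=1$. Markov's inequality completes the proof. \qed

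\section{Lower Bounds: Omitted Proofs}\label{app:lower}

\begin{lemma}\label{lem:regular}
Let $4d\le2m\le n$, let $S\in\R^{m\times n}$ be fixed, and let $U$ be a Haar matrix.
\begin{enumerate}
\item[(a)] As $\mu\to0$, the probability that $U$ is not $\mu$-regular for $S$ is $O_{n,d}(\mu^{d^2/8})$.
\item[(b)] Let $\mu_0=(n-m)/(m-d)$, $0<\alpha\le1/2$ and $d\ge C/\alpha^2$. The probability that $U$ is not $(1-\alpha)\mu_0$-regular for $S$ is at most $2\exp(-c\alpha^2dm)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarging $\row(S)$ only increases the $\sigma_i$. By rotation invariance we may thus assume that $P=P_{\row(S)}$ projects onto the first $m$ coordinates.

(a) Let $X$ consist of the last $d$ rows of $U$. If $U$ is not regular, at least $d/2$ indices satisfy $1-\sigma_i^2\le\sigma_i^{-2}-1<400\mu$. Since $X^\top X\preceq I-U^\top PU$, at least $d/2$ singular values of $X$ are below $20\sqrt\mu$. The density of $X$ is proportional to $\det(I-X^\top X)^{(n-2d-1)/2}$ on $\{\norm X_{\mathrm{op}}\le1\}$~\cite{Mec19}, so it is bounded. Lebesgue measure induces a density proportional to $\prod_{i<i'}|\lambda_i^2-\lambda_{i'}^2|$ on the singular values $\lambda_i$. The probability that $j$ of them are below $t$ is therefore $O_{n,d}(t^{j^2})$.

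(b) We have $1\le n/(2m)\le\mu_0\le2n/m$. Put $\varphi(U)=\sum_i\min\{\sigma_i^{-2}-1,\ 200\mu_0\}$. It suffices to show that $\varphi(U)\ge(1-\alpha)\mu_0d$ with the stated probability.

The reciprocal of the $i$-th diagonal entry of $(U^\top PU)^{-1}$ is the squared distance from the $i$-th column of $PU$ to the span of the others. Conditioning on the other columns of $U$ shows that it has the $\mathrm{Beta}(\frac{m-d+1}2,\frac{n-m}2)$ law. Its mean is $\beta=\frac{m-d+1}{n-d+1}$ and its standard deviation is at most $\beta\sqrt{2/d}$. The average of the $d$ reciprocals has the same mean and no larger standard deviation. By Chebyshev's inequality and the inequality of arithmetic and harmonic means, with probability at least $7/8$,
\[
\sum_i(\sigma_i^{-2}-1)\ge\frac d{\beta(1+4/\sqrt d)}-d\ge(1-C/\sqrt d)\,\mu_0d .
\]

Write $U=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. The singular values of an $N\times d$ Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$~\cite{DS01}. So with probability at least $7/8$, every $\sigma_i$ is at least $(\sqrt m/5)/(2\sqrt n)$. In that case no term of $\varphi$ is truncated. The median of $\varphi$ is therefore at least $(1-\alpha/2)\mu_0d$.

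Each term of $\varphi$ is a $C\mu_0^{3/2}$-Lipschitz function of $\sigma_i$. So $\varphi$ is $\lambda$-Lipschitz in the Frobenius norm with $\lambda=C\mu_0^{3/2}\sqrt d$. A $\lambda$-Lipschitz function of a Haar matrix deviates from its median by more than $t$ with probability at most $2\exp(-cnt^2/\lambda^2)$~\cite{Mec19}. Take $t=\alpha\mu_0d/2$ and use $n/\mu_0\ge m/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Take $\alpha=\alpha_0$ and $k=\lfloor\alpha^2d/T\rfloor$. For small $c$ we have $T\le\alpha^2d$, and so $k\ge\alpha^2d/(2T)$. Fix $k$ linear methods with a common schedule. Apply Theorem~\ref{thm:smallball} and Lemma~\ref{lem:regular}(a) with $\mu=\eps^{1/T}$. As $\eps\to0$ with all other parameters fixed,
\begin{equation}\label{eq:codim}
\Pr[e_1,\dots,e_k\le\eps]=O\big(\eps^{d^2/(8T)}+\eps^{\theta k}\big)=O(\eps^\gamma),\qquad\gamma=\frac{\alpha^3d^2}{2T}.
\end{equation}

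Let $\Omega$ be the manifold of tuples $(U,g_1,\dots,g_k)$. Let $\mathcal P$ be the set of all $s$-sparse sequences $S_1,\dots,S_T$ together with $k$ lists of coefficients. It is a finite union of linear spaces, and
\[
\dim\mathcal P\le Tns+2kT^2\le2Tms+2dT\le3Tms<\gamma
\]
for small $c$. Let $\mathcal Z\subseteq\Omega\times\mathcal P$ be the set on which all $H_t$ are invertible and $e_1=\dots=e_k=0$. This set is semi-algebraic. We use two standard facts~\cite{BCR98}. The dimension of a semi-algebraic set is at least that of any projection of it, and at most that of the projection plus the largest dimension of a fiber. Also, a semi-algebraic set of dimension $j$ contains a smooth $j$-dimensional manifold.

Suppose that the projection of $\mathcal Z$ to $\Omega$ has positive measure. Then $\dim\mathcal Z\ge\dim\Omega$. So the fiber over some point of $\mathcal P$ contains a non-empty submanifold of $\Omega$ of codimension at most $\dim\mathcal P$. For these fixed methods, the errors vanish on the submanifold and are Lipschitz near any of its points. Hence $\Pr[e_1,\dots,e_k\le\eps]$ is at least a constant multiple of $\eps^{\dim\mathcal P}$ for small $\eps$. This contradicts~\eqref{eq:codim}.

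The projection is therefore a null set. By Fubini's theorem, its section at $U$ is null for almost every $U$. Fix such a $U$ and any $s$-sparse schedule, and let $\mathcal Y$ be the semi-algebraic set of unit vectors $g$ on which some run outputs $g$. Then $\mathcal Y^k$ lies in the section, so $\mathcal Y$ is null. Runs scale with $b$, and the orthonormal factor of a Gaussian matrix is Haar. This gives the theorem for almost every $A$ and $b$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\alpha=c_1\delta$ for a small absolute constant $c_1$, and take the constant $c$ of the theorem much smaller. Then $1\le T\le c\delta^2d$ ensures that $d\ge C/\alpha^2$ and that $k=\lfloor\alpha^2d/T\rfloor\ge\alpha^2d/(2T)$. With $\mu=(1-\alpha)\mu_0$,
\[
(1-\alpha)\Gamma_\mu\le\frac{n-d}{n-m}\Big(1+\frac{m-d}d\Big)=\rho^{-2}.
\]
Choose $c_1$ so that $(1+C\alpha)\Gamma_\mu\le\rho^{-2}/(1-\delta)$, and put $\eps=((1-\delta)\rho)^T$.

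Fix one method, and let $\pi(U)$ be the fraction of unit vectors on which its error is at most $\eps$. Apply Theorem~\ref{thm:smallball} to $k$ copies of it. With Lemma~\ref{lem:regular}(b) we get
\[
\E\pi(U)^k\le4T\exp(-c_2\alpha^2dm)+(1-\delta)^{\theta kT}\le\exp(-2c_3\delta^4d^2)
\]
for absolute constants $c_2,c_3>0$. By Markov's inequality, $\pi(U)^k\le\exp(-c_3\delta^4d^2)$ except with probability $\exp(-c_3\delta^4d^2)$. Since $k\le\delta^2d/T$, this gives $\pi(U)\le\exp(-c_3\delta^2dT)$. A union bound over the family completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

We apply Theorem~\ref{thm:rate} with $\delta'=\delta/3$ and $n=\lceil m/\delta'\rceil$, so that $\rho\ge(1-\delta')\sqrt{d/m}$. Since $ms\ge d$, either hypothesis implies $T\le c\delta^5d$. So the condition on $T$ holds, and $\log n=O(\log m)$.

For the second class, each column of a sketch has at most $(m2^w+1)^s$ possibilities. The logarithm of the number of methods is $O(Tns(w+\log m))$, which is within the bound allowed by the theorem.

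For the first class, round all coefficients and entries toward zero to multiples of $\eta=(nR)^{-C_1T}$, where $C_1$ is a large constant. This preserves sparsity. The logarithm of the number of rounded methods is
\[
O\big((Tns+T^2)\,T\log(nR)\big)=O\big(T^2ms\log(mR)/\delta\big).
\]
So there is a $U$ on which every rounded method whose sketches have rank at least $d$ has error greater than $((1-\delta')\rho)^T$ for some unit vector $g$.

Now take a linear method that is $R$-bounded on this $U$, and mark its rounding by primes. We have $\norm{H_t^{-1}}_{\mathrm{op}}\le R^2$ and $\norm{H_t-H_t'}_{\mathrm{op}}\le2Rn^2\eta$. Hence $H_t'$ is invertible, with $\norm{H_t'^{-1}}_{\mathrm{op}}\le2R^2$ and $\norm{H_t^{-1}-H_t'^{-1}}_{\mathrm{op}}\le4R^5n^2\eta$. For a unit vector $g$, induction on $t$ in~\eqref{eq:run} gives
\[
\norm{y_t}_2,\ \norm{y_t'}_2\le(nR)^{Ct},\qquad\norm{y_t-y_t'}_2\le\eta\,(nR)^{2Ct},
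\]
with $C$ independent of $C_1$. For large $C_1$, the two outputs therefore differ by at most $n^{-2T}\le(\delta'\rho)^T$. For some $g$, the error of the original method is thus at least
\[
((1-\delta')\rho)^T-(\delta'\rho)^T\ \ge\ ((1-2\delta')\rho)^T\ \ge\ \big((1-\delta)\sqrt{d/m}\big)^T .
\]
This proves the corollary. \qed

\end{document}
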